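\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Deterministic block sparse recovery with the optimal number of measurements for short blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct, in deterministic polynomial time, measurement matrices that recover every signal with $k$ non-zero blocks out of $p$ from $O(kn)$ measurements, where $n$ is the block length. This order is optimal, and it is reached as soon as $n\geq 2^{C(\log\log p)^2}$. Even random matrices require $n$ to be of order $\log(p/k)$ for this. The result follows from a bound on the $q$-ratio block constrained minimal singular value (BCMSV). For every $1<q<2$, our matrices have the smallest possible number of rows and the largest possible $q$-ratio BCMSV, both up to constant factors. The same holds for $2<q\leq\infty$ when $p$ is polynomial in the sparsity level. Stable and robust error bounds follow for block Basis Pursuit, the block Dantzig selector and the group lasso. The construction encodes each block by a frame that tolerates erasures and hashes different parts of the encoding with different hash functions, so that the number of hash functions does not multiply the number of measurements.
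\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; Block sparsity; $q$-ratio block constrained minimal singular value; Deterministic construction; Extractor

\section{Introduction}

In block sparse compressive sensing, a signal $\bx\in\R^N$ consists of $p$ blocks of length $n$, of which at most $k$ are non-zero. It is observed through
\begin{align}
\by=A\bx+\boldsymbol{\epsilon}, \label{model}
\end{align}
where $A\in\R^{m\times N}$, $N=np$, and $\boldsymbol{\epsilon}$ is noise. For a Gaussian matrix, block Basis Pursuit (BBP) recovers all such signals once $m$ is of order $kn+k\log(ep/k)$ \cite{EM,SPH}, and no matrix needs fewer rows \cite{ADR,DU}. Blocks of logarithmic length therefore remove the logarithmic oversampling of ordinary compressive sensing: $m$ is proportional to the number $kn$ of unknowns.

Since a randomly drawn matrix comes without a certificate, much work has gone into measures of quality for a given matrix \cite{JKNP,TN,ZY}. Wang, Zhou and Yu \cite{WZY} proposed the $q$-ratio block constrained minimal singular value (BCMSV). They showed that it controls the errors of the BBP, the block Dantzig selector (BDS) and the group lasso, and they bounded it from below for sub-gaussian matrices. For a given matrix they estimate it by local optimization. This gives an upper bound, whereas a recovery guarantee needs a lower bound. A general remedy is unlikely, because the closely related distortion of a subspace is hard even to approximate \cite{Bh}. We therefore ask for matrices whose BCMSV is optimal by construction.

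The published deterministic constructions that we know of do not reach $O(kn)$ rows. Guarantees based on block coherence \cite{CTX,EKB} need about $k^2n$ rows. Explicit restricted isometries \cite{BDFKK,KM} lower the exponent of the sparsity, but not to one. Extractors and expanders give matrices $\Phi$ with $k\,2^{(\log\log p)^{O(1)}}$ rows for ordinary sparsity \cite{BGIKS,I08}, and $\Phi\otimes I_n$ then handles blocks. However, $\Phi$ must have at least of order $k\log(p/k)$ rows, so no Kronecker product of this kind can be optimal. In the present paper the overhead of the extractor is added to $n$ instead of multiplying it.

Our contributions are the following: (i) for $1<q<2$ and every sparsity level $s$, we construct a matrix with $O(s(n+n_0))$ rows whose $q$-ratio BCMSV has the largest possible order, where $n_0\leq 2^{O((\log\log p)^2)}$; (ii) for $q>2$ and $p$ polynomial in $s$, we do the same with $O(s^{2-2/q}(n+n_0))$ rows; (iii) we deduce exact, stable and robust recovery from $O(kn)$ deterministic measurements for all $n\geq n_0$.

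Several ingredients are borrowed. Hashing by extractors, and the combination of extractors with an uncertainty principle, are due to Indyk \cite{I07,I08}; see also \cite{FHS}. Stacking checks for different sparsity scales, with incoherent inner matrices, follows Guruswami, Lee and Razborov \cite{GLR}. Small inner matrices of random quality are used in \cite{GLW}, and redistributing the symbols of an inner code along a pseudorandom graph is the method of Alon, Edmonds and Luby \cite{AEL}. Our collision estimate is that of the Count-Min sketch \cite{CM}. The step that joins these tools is Proposition \ref{layer}.

Section 2 recalls the $q$-ratio BCMSV and gives the limits that every matrix obeys. The main theorem is stated in Section 3 and its consequences for recovery in Section 4. Section 5 describes the construction, and Section 6 concludes. The proofs are collected in the Appendix.

\section{$q$-ratio BCMSV - definition and limits}

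We write $\bx_1,\dots,\bx_p\in\R^n$ for the blocks of $\bx\in\R^N$, and $A_i$ for the $n$ columns of $A$ that act on $\bx_i$. The mixed norm $\nm{\bx}_{2,q}$ is the $\ell_q$ norm of $(\nm{\bx_i}_2)_{i\leq p}$. The block norms in decreasing order are $x_1^*\geq x_2^*\geq\cdots$, with $x_i^*=0$ for $i>p$. We put $[p]=\{1,\dots,p\}$, and $\nm{\cdot}$ denotes the operator norm of a matrix. Logarithms are to base 2, and $p\geq4$ throughout. The letters $C$ and $c$ denote positive constants whose values may change between occurrences.

\begin{definition}[\cite{WZY}]
For $q\in(1,\infty]$ and $s\geq1$, the $q$-ratio block sparsity of $\bz\neq\mathbf{0}$ and the $q$-ratio BCMSV of $A$ are
\begin{align*}
k_q(\bz)=\left(\frac{\nm{\bz}_{2,1}}{\nm{\bz}_{2,q}}\right)^{\frac{q}{q-1}},\qquad
\beta_{q,s}(A)=\min_{\bz\neq\mathbf{0},\ k_q(\bz)\leq s}\frac{\nm{A\bz}_2}{\nm{\bz}_{2,q}}.
\end{align*}
\end{definition}

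By H\"older's inequality, $k_q(\bz)$ is at most the number of non-zero blocks of $\bz$. In particular, $\beta_{q,s}=\beta_{q,p}$ for $s\geq p$. The following elementary bounds show what a construction can hope to achieve.

\begin{proposition}\label{limits}
Let $A\in\R^{m\times N}$ have unit norm columns, let $s\in[1,p]$, and suppose that $\beta_{q,s}(A)>0$.\\
1) If $1<q\leq2$, then $m\geq\lfloor s\rfloor n$ and $\beta_{q,s}(A)\leq\lfloor s\rfloor^{1/2-1/q}$.\\
2) If $2<q\leq\infty$, then $m\geq n\min\{p/2,\ s^{2-2/q}/16\}$ and $\beta_{q,s}(A)\leq1$.
\end{proposition}

\section{Deterministic matrices}

We call a matrix \emph{explicit} if a deterministic algorithm outputs it in time polynomial in $N$. Here $q$ is fixed, and for statements about running time the parameters are taken to be rational. Up to sign, all entries of our matrices are square roots of rational numbers.

\begin{theorem}\label{main}
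Fix $q\in(1,\infty]$ with $q\neq2$, and fix $a\geq1$. There are constants $C,c>0$, depending only on $q$ and, in part 2), on $a$, such that the following holds. Let $n\geq1$, $s\in[1,p]$ and
\begin{align}
n_0(p,s)=(\log p)^{C}\,2^{C(\log\log 4s)^2}. \label{n0}
\end{align}
1) If $1<q<2$, there is an explicit $A\in\R^{m\times N}$ with
\begin{align*}
m\leq Cs\,\big(n+n_0(p,s)\big)\qquad\text{and}\qquad\beta_{q,s}(A)\geq c\,s^{1/2-1/q}.
\end{align*}
2) If $2<q\leq\infty$ and $p\leq s^a$, there is an explicit $A\in\R^{m\times N}$ with
\begin{align*}
m\leq Cs^{2-2/q}\big(n+n_0(p,s)\big)\qquad\text{and}\qquad\beta_{q,s}(A)\geq c.
\end{align*}
In both cases $A$ has unit norm columns and $\nm{A_i}\leq2$ for all $i\in[p]$.
\end{theorem}

\noindent\emph{Remark 1.} For $n\geq n_0$, Proposition \ref{limits} shows that both $m$ and $\beta_{q,s}(A)$ are optimal up to constants among all matrices with unit norm columns. In part 2) this concerns the range $s^{2-2/q}\leq p$. Beyond it the identity matrix is optimal.\bigskip

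\noindent\emph{Remark 2.} Theorem \ref{main} is a deterministic counterpart of \cite[Theorem 3]{WZY}, in which sub-gaussian matrices have the same numbers of rows with $\log p$ in place of $n_0$. The lower bound for the BCMSV given there is of order $s^{-1}$ when $q<2$, and is close to 1 when $q\geq2$.\bigskip

\noindent\emph{Remark 3.} The blocks may be far shorter than the sparsity level. If $s$ is a fixed power of $p$, then $n_0$ is eventually smaller than every fixed power of $s$. Some condition on $n$ is unavoidable, since recovery from $O(kn)$ measurements forces $n\geq c\log(p/k)$ \cite{ADR,DU}.

\section{Recovery error bounds}

We consider three estimators $\hat\bx$ for the model (\ref{model}).\bigskip

BBP: minimize $\nm{\bz}_{2,1}$ subject to $\nm{\by-A\bz}_2\leq\zeta$.\medskip

BDS: minimize $\nm{\bz}_{2,1}$ subject to $\nm{A^T(\by-A\bz)}_{2,\infty}\leq\mu$.\medskip

Group lasso: minimize $\frac12\nm{\by-A\bz}_2^2+\mu\nm{\bz}_{2,1}$.\bigskip

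\noindent Let $\phi_k(\bx)=\sum_{i>k}x_i^*$ be the error of the best block $k$-sparse approximation of $\bx$.

\begin{theorem}\label{recovery}
Fix $1<q<2$. For all $n\geq1$ and $k\in[p]$ there is an explicit matrix $A$, with unit norm columns and at most $Ck(n+n_0(p,k))$ rows, such that the following holds for every $\bx\in\R^N$. The constants, including the one in (\ref{n0}), depend only on $q$.\\
1) If $\nm{\boldsymbol{\epsilon}}_2\leq\zeta$, then every solution of the BBP satisfies
\begin{align*}
\nm{\hat\bx-\bx}_{2,q}\leq Ck^{1/q-1/2}\zeta+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hat\bx-\bx}_{2,1}\leq C\sqrt{k}\,\zeta+4\phi_k(\bx).
\end{align*}
2) If $\nm{A^T\boldsymbol{\epsilon}}_{2,\infty}\leq\mu/2$ with $\mu>0$, then every solution of the BDS or the group lasso satisfies
\begin{align*}
\nm{\hat\bx-\bx}_{2,q}\leq Ck^{1/q}\mu+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hat\bx-\bx}_{2,1}\leq Ck\mu+8\phi_k(\bx).
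\end{align*}
\end{theorem}

\noindent\emph{Remark 4.} For $\zeta=0$ and $n\geq n_0$, the BBP recovers every block $k$-sparse signal exactly from $O(kn)$ measurements. Even with a known support, $kn$ measurements would be needed.\bigskip

\noindent\emph{Remark 5.} Let $\boldsymbol{\epsilon}\sim N(\mathbf{0},\sigma^2I_m)$ and $n\geq\log p$. Since $\nm{A_i}\leq2$, the choice $\mu=C\sigma\sqrt n$ is admissible with high probability. The error for a block $k$-sparse signal is then $O(\sigma k^{1/q}\sqrt n)$. This is the size of the noise that a direct observation of the $k$ non-zero blocks would carry.

\section{Construction}

To isolate the large blocks of every signal, a hashing scheme needs many hash functions. Applying each of them to whole blocks multiplies the number of rows by the number of functions. We instead encode each block with constant redundancy, cut the encoding into pieces, and hash each piece with its own function. The pieces that suffer a collision are treated as erased.

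\subsection{Three tools}

The first tool is a standard reformulation of the extractors of Guruswami, Umans and Vadhan \cite{GUV}.

\begin{lemma}\label{ext}
Fix $\delta\in(0,1/2)$. There is a power of two $C_0$ with the following property. For every integer $P\geq4$ and every power of two $t$, one can compute in time polynomial in $P$ maps $h_1,\dots,h_D:[P]\to[t]$, where $D$ is a power of two and
\[
\log D\leq C\big(\log\log P+(\log\log4t)^2\big),
\]
such that for all $H_1,\dots,H_D\subset[t]$ with $|H_\alpha|\leq\delta t$, the set
\[
X=\big\{i\in[P]:\ h_\alpha(i)\in H_\alpha\text{ for more than }2\delta D\text{ values of }\alpha\big\}
\]
has at most $C_0t$ elements. If $t=1$, then $X$ is empty.
\end{lemma}

The second tool is a matrix that tolerates the deletion of rows. We use it only in dimensions so small that it can be found by exhaustive search.

\begin{lemma}\label{inner}
There are absolute constants $\eta\leq1/8$ and $C_1$, with $1/\eta$ and $C_1$ powers of two, such that for every power of two $d\geq C_1$ some matrix $G\in\{-1,1\}^{d\times d/C_1}$ has the following properties: $\nm{G}\leq2\sqrt d$, and every submatrix formed by at least $(1-2\eta)d$ rows has smallest singular value at least $\sqrt d/2$. Such a matrix can be found in time $2^{O(d^2)}$.
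\end{lemma}

From now on $\eta$ is fixed, and $C_0$ is chosen so that Lemma \ref{ext} holds for both $\delta=\eta$ and $\delta=\eta/4$. The third tool is the incoherent system of Kautz and Singleton \cite{KS} and DeVore \cite{DV}.

\begin{lemma}\label{rs}
Let $0<\rho\leq1$, and let $\ell$ be a positive integer with $\ell\geq\log p$ or $\rho\leq p^{-1/\ell}$. One can compute in time polynomial in $p\ell/\rho$ unit vectors $\bv_1,\dots,\bv_p\in\R^r$ with $r\leq4\ell^2/\rho^2$ and $|\langle\bv_i,\bv_l\rangle|\leq\rho$ for $i\neq l$. For $\rho=1$ one may take $r=1$.
\end{lemma}

\subsection{Encoding the blocks}

The next result provides the encoding. Its redundancy and its constants do not depend on the number $L$ of pieces.

\begin{proposition}\label{frame}
For every $n\geq1$ and every power of two $L\geq2$ there is a matrix $E$ with $n$ unit norm columns, at most $C(n+L^3)$ rows and $\nm{E}\leq2$, whose rows are partitioned into submatrices $E_1,\dots,E_L$ such that
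\begin{align}
\sum_{\omega\notin T}\nm{E_\omega\bu}_2^2\geq\frac1{16}\nm{\bu}_2^2\qquad\text{for all }\bu\in\R^n\text{ and }T\subset[L]\text{ with }|T|\leq\eta L. \label{erasure}
\end{align}
It can be computed in time polynomial in $n$ and $L$, apart from one use of Lemma \ref{inner} with $\log d\leq C(\log\log4L)^2$.
\end{proposition}

\subsection{Measuring one range of blocks}

Hashing the pieces gives a matrix that controls the $K$ largest blocks of a signal, except for the $K/\Lambda$ very largest. We call this matrix a \emph{layer}.

\begin{proposition}\label{layer}
Let $K$ and $\Lambda\geq2$ be powers of two, and let $\bv_1,\dots,\bv_p\in\R^r$ be unit vectors with $|\langle\bv_i,\bv_l\rangle|\leq\rho$ for $i\neq l$. There is a matrix $B=B(K,\Lambda,\rho)$ with $N$ unit norm columns, whose column blocks have operator norm at most 2, such that for all $\bx\in\R^N$
\begin{align}
\Big(\sum_{K/\Lambda<i\leq K}(x_i^*)^2\Big)^{1/2}\leq8\nm{B\bx}_2+\frac{8\rho}{\sqrt K}\nm{\bx}_{2,1}. \label{layerineq}
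\end{align}
It has at most $CKr(n+L^3)$ rows, where
\begin{align}
L\leq(\Lambda\log p)^C\,2^{C(\log\log4K)^2}. \label{seeds}
\end{align}
Given the matrix $E$ of Proposition \ref{frame} for this $L$, it is computed in time polynomial in $N,K,r$ and $L$. All constants are absolute.
\end{proposition}

\subsection{Stacking the layers}

Put
\[
\gamma=\Big|\frac1q-\frac12\Big|,\qquad C_q=1+32\sum_{j\geq0}(j+1)2^{-j\gamma/2},\qquad J=\Big\lceil\frac2\gamma\log\lceil\log p\rceil\Big\rceil .
\]

\noindent\fbox{\parbox{0.97\textwidth}{
\emph{Algorithm:} construction of $A$.\smallskip

1. Let $K$ be the least power of two with $C_q(s/K)^{1-1/q}\leq1/2$.\smallskip

2. If $q<2$, form $B_0=B(K,2^J,1)$ with $r=1$, and
\[
B_j=B\big(2^{-j}K,\ 2,\ 2^{-j(1-\gamma)/2}\big)\qquad\text{for }J\leq j\leq\log K.
\]
3. If $q>2$, let $K_0=\min\{2^J,K\}$, and form $B_0=B(K_0,\,2^{J+1},\,K_0^{1/2}K^{-1/2-\gamma})$ using Lemma \ref{rs} with $\ell=\lceil a/\gamma\rceil$. Also form
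\[
B_j=B\big(2^j,\ 4,\ 2^{j(1+\gamma)/2}K^{-1/2-\gamma}\big)\qquad\text{for }J<j\leq\log K.
\]
In steps 2 and 3, the layers with $j\neq0$ use Lemma \ref{rs} with $\ell=\lceil\log p\rceil$.\smallskip

4. Stack the matrices $B_j/(j+1)$, and divide the result by the common norm of its columns.
}}\bigskip

\noindent\emph{Remark 6.} Only $B_0$ has to be efficient. Each other layer wastes a factor $\log^2p$ in Lemma \ref{rs}. Because $q\neq2$, it also saves a factor $2^{j\gamma}$, and $J$ is chosen so that the saving outweighs the waste.

\section{Conclusion}

We have shown that randomness is not needed to recover block sparse signals from a number of measurements proportional to the number of unknowns, provided that the blocks have length at least $2^{C(\log\log p)^2}$. The matrices have $q$-ratio BCMSV of optimal order for every $1<q<2$, and for every $q>2$ when $p$ is polynomial in the sparsity level.

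Several cases are not settled here. The argument does not give the optimal order at $q=2$, where $\gamma=0$, or for $q>2$ with superpolynomial $p$. Block lengths between $\log p$ and $n_0$ also remain open. The second factor in (\ref{n0}) comes only from Lemma \ref{ext}, so extractors with seed length $O(\log\log P)$ in that lemma would make $n_0$ a power of $\log p$. Finally, the constants are large and we have not tried to optimize them.

\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{limits}]
Every non-zero vector supported on the first $\lfloor s\rfloor$ blocks has $k_q\leq s$. Hence $A$ is injective on these vectors, and $m\geq\lfloor s\rfloor n$ for every $q$.

1) Let $\bz$ have one entry $\pm1$ in each of these blocks, with independent uniform signs, and zeros elsewhere. Then $\mathbb{E}\nm{A\bz}_2^2=\lfloor s\rfloor$ and $\nm{\bz}_{2,q}=\lfloor s\rfloor^{1/q}$, which bounds $\beta_{q,s}(A)$.

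2) A coordinate vector shows that $\beta_{q,s}(A)\leq1$. For the bound on $m$ we adapt an argument of Gluskin, see \cite{NNW}. Suppose that $m\leq N/2$, and let $\Pi$ be the orthogonal projection onto the row space of $A$. Since $\mathrm{tr}\,\Pi\leq m$, some coordinate vector $\mathbf{e}$ has $\nm{\Pi\mathbf{e}}_2^2\leq m/N$. The vector $\bz=\mathbf{e}-\Pi\mathbf{e}$ lies in $\ker A$, and
\[
\nm{\bz}_{2,q}\geq\langle\bz,\mathbf{e}\rangle\geq\tfrac12,\qquad\nm{\bz}_{2,1}\leq1+\sqrt{pm/N}\leq2\sqrt{m/n}.
\]
As $\beta_{q,s}(A)>0$, we must have $k_q(\bz)>s$. Thus $s^{1-1/q}<4\sqrt{m/n}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ext}]
A map $\mathrm{Ext}:\{0,1\}^\nu\times\{0,1\}^e\to\{0,1\}^\lambda$ is a strong $(\kappa,\delta)$-extractor if $(Y,\mathrm{Ext}(U,Y))$ is within total variation distance $\delta$ of uniform whenever $Y$ is uniform and $U$ is independent of $Y$ and takes no value with probability above $2^{-\kappa}$. By \cite{GUV}, for all $\kappa\leq\nu$ there is such a map, computable in polynomial time, with
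\[
\lambda=\kappa-2\log(1/\delta)-O(1),\qquad e=\log\nu+O\big(\log\kappa\cdot\log(\kappa/\delta)\big).
\]

If $t=1$, all $H_\alpha$ are empty. If $C_0t\geq P$, the bound on $|X|$ is trivial. In these cases one constant map suffices. Otherwise take $\nu=\lceil\log P\rceil$ and $\kappa=\log(C_0t)$, with $C_0$ so large that $\lambda\geq\log t$. Let $h_\alpha(i)$ consist of the first $\log t$ bits of $\mathrm{Ext}(i,\alpha)$. Suppose that $|X|>C_0t$, and let $U$ be uniform on $X$. Then $h_Y(U)\in H_Y$ with probability above $2\delta$. For a uniform pair the corresponding event has probability at most $\delta$, which contradicts the extractor property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{inner}]
By \cite[Theorem 5.39]{V}, with probability at least $1-2e^{-c\tau^2}$, all singular values of an $R\times R'$ matrix of independent uniform signs lie within $C\sqrt{R'}+\tau$ of $\sqrt R$. Take $R'=d/C_1$ and $\tau=\sqrt d/8$, with $C_1$ so large that $C\sqrt{R'}\leq\sqrt d/8$. For $3d/4\leq R\leq d$, the singular values then lie in $[\sqrt d/2,2\sqrt d]$.

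There are at most $(e/(2\eta))^{2\eta d}$ sets of at least $(1-2\eta)d$ rows. For small $\eta$ this is at most $e^{cd/128}$. A random $G$ therefore fails with probability at most $2e^{-cd/128}$, which is less than one if $C_1$ is large. To find $G$, we test all sign matrices and all sets of rows. Each test asks whether a rational matrix is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rs}]
Let $Q$ be the least power of two with $Q\geq\ell/\rho$. Either hypothesis gives $Q\geq2$ and $Q^\ell\geq p$. Choose $p$ distinct polynomials of degree less than $\ell$ over $\mathbb{F}_Q$. Let $\bv_i\in\R^{Q^2}$ be $Q^{-1/2}$ times the indicator of the graph of the $i$-th polynomial. Two graphs share fewer than $\ell$ points, so the inner products lie in $[0,\ell/Q]$. Also $Q\leq2\ell/\rho$. For $\rho=1$ we may take $\bv_i=1\in\R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{frame}]
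\emph{Step 1}: An uncertainty principle. Let $M=(C_0L)^2$, let $W$ be the orthogonal Walsh--Hadamard matrix of order $M$, and put
\[
F=\frac1{\sqrt2}\begin{pmatrix}I_M\\ W\end{pmatrix},\qquad\text{so that }F^TF=I_M.
\]
Let $X\subset[2M]$ have at most $\sqrt M$ elements, and let $F_X$ consist of the rows indexed by $X$. The matrix $2F_XF_X^T$ has two identity matrices as diagonal blocks. Its off-diagonal block has at most $|X|^2/4$ entries, each of modulus $M^{-1/2}$, and so has norm at most $1/2$. Hence
\begin{align}
\nm{F_X}^2\leq3/4. \label{up}
\end{align}

\emph{Step 2}: Definition of $E$. Apply Lemma \ref{ext} with $P=2M$, $t=L$ and $\delta=\eta$ to get maps $h_1,\dots,h_d:[2M]\to[L]$. By repeating every map equally often, we may assume that $d\geq C_1$. We have $\log d\leq C(\log\log4L)^2$, so $n_1=Md/C_1\leq CL^3$.

Suppose first that $n=n_1$. With $G$ from Lemma \ref{inner}, let
\[
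E=F\otimes d^{-1/2}G.
\]
This matrix has $2C_1n_1$ rows, unit norm columns and norm at most 2. Its rows are indexed by $(\xi,\alpha)\in[2M]\times[d]$. Let $E_\omega$ consist of the rows with $h_\alpha(\xi)=\omega$.\medskip

\emph{Step 3}: Erasures. Let $|T|\leq\eta L$, and let $X$ be the set of Lemma \ref{ext} for $H_1=\dots=H_d=T$. Then $|X|\leq C_0L=\sqrt M$. Write $(F\otimes I)\bu=(\bu_\xi)_{\xi\in[2M]}$ with $\bu_\xi\in\R^{d/C_1}$, so that $E\bu=(d^{-1/2}G\bu_\xi)_\xi$. By (\ref{up}), $\sum_{\xi\notin X}\nm{\bu_\xi}_2^2\geq\nm{\bu}_2^2/4$. For $\xi\notin X$, at least $(1-2\eta)d$ indices $\alpha$ satisfy $h_\alpha(\xi)\notin T$. By Lemma \ref{inner}, the corresponding rows contribute at least $\nm{\bu_\xi}_2^2/4$ to the left side of (\ref{erasure}). Summing over $\xi\notin X$ proves (\ref{erasure}).

For general $n$, take the direct sum of $\lceil n/n_1\rceil$ copies of this matrix, with the rows of each copy partitioned as above, and delete the surplus columns.
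\end{proof}

\begin{proof}[Proof of Proposition \ref{layer}]
\emph{Step 1}: Definition of $B$. Put
\[
\delta=\frac\eta4,\qquad t=\max\Big\{1,\frac K{C_0\Lambda}\Big\},\qquad b=\frac{8K}{\delta^2t}.
\]
Both $t$ and $b$ are powers of two, and $b\leq C\Lambda$. Let $h_1,\dots,h_D:[p]\to[t]$ be given by Lemma \ref{ext}.

Let $\mathbb{F}$ be the smallest field of characteristic two with at least $b\lceil\log p\rceil$ elements, and fix an $\mathbb{F}_2$-linear surjection $\pi:\mathbb{F}\to\mathbb{F}_2^{\log b}$. Let $f_i$ be the polynomial whose coefficients are the binary digits of $i-1$. For $\theta=(\theta_1,\theta_2)\in\mathbb{F}^2$, put $g_\theta(i)=\pi(\theta_2f_i(\theta_1))$. Let $\theta$ be uniform and $i\neq l$. Then $f_i(\theta_1)=f_l(\theta_1)$ with probability at most $1/b$. For every other value of $\theta_1$, the difference $g_\theta(i)-g_\theta(l)$ is uniform. Thus
\begin{align}
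\mathbb{P}\big(g_\theta(i)=g_\theta(l)\big)\leq2/b\qquad(i\neq l). \label{collision}
\end{align}

A \emph{seed} is a pair $\omega=(\alpha,\theta)\in[D]\times\mathbb{F}^2$. The number $L=D|\mathbb{F}|^2$ of seeds is a power of two and satisfies (\ref{seeds}). Each seed partitions $[p]$ into at most $tb$ \emph{cells}, namely the fibres of $i\mapsto(h_\alpha(i),g_\theta(i))$. Index the pieces $E_\omega$ of Proposition \ref{frame} by the seeds. For every seed $\omega$ and each of its cells $Z$, the matrix $B$ records
\[
\mathbf{b}_{\omega,Z}=\sum_{l\in Z}\bv_l\otimes E_\omega\bx_l .
\]
The number of rows of $B$ is at most $tbr=8Kr/\delta^2$ times the number of rows of $E$. If $\bx$ is supported on the single block $l$, then $\nm{B\bx}_2=\nm{E\bx_l}_2$. This gives the claims about the columns and the column blocks.\medskip

\emph{Step 2}: Most seeds are good for most large blocks. Fix $\bx\neq\mathbf{0}$, and let $S$ index its $\min\{K,p\}$ largest blocks. Give each $l\in[p]$ the weight
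\[
w_l=\frac{\nm{\bx_l}_2}{2\nm{\bx}_{2,1}}+\frac{1\{l\in S\}}{2K}.
\]
The total weight is at most 1. Call a seed \emph{good} for $i$ if the other indices in the cell of $i$ have total weight at most $1/(4K)$.

Let $H_\alpha$ be the set of values in $[t]$ whose preimage under $h_\alpha$ has weight above $1/(\delta t)$. Then $|H_\alpha|\leq\delta t$. The set $X$ of Lemma \ref{ext} satisfies $|X|\leq K/\Lambda$: it is empty if $t=1$, and $C_0t=K/\Lambda$ otherwise.

Let $i\notin X$. For all but a fraction $2\delta$ of the indices $\alpha$, we have $h_\alpha(i)\notin H_\alpha$. For such an $\alpha$, (\ref{collision}) shows that the weight of the other indices in the cell of $i$, averaged over $\theta$, is at most $2/(\delta tb)=\delta/(4K)$. By Markov's inequality, this weight exceeds $1/(4K)$ for at most a fraction $\delta$ of the $\theta$. So at most $3\delta L\leq\eta L$ seeds fail to be good for $i$, and (\ref{erasure}) gives
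\begin{align}
\nm{\bx_i}_2^2\leq16\sum_{\omega\text{ good for }i}\nm{E_\omega\bx_i}_2^2\qquad(i\notin X). \label{good}
\end{align}

\emph{Step 3}: The interference in a cell. Let $\omega$ be good for $i$, and let $Z$ be the cell of $i$. Applying the contraction $\bv_i^T\otimes I$ to $\mathbf{b}_{\omega,Z}$ yields
\[
\nm{E_\omega\bx_i}_2\leq\nm{\mathbf{b}_{\omega,Z}}_2+\rho\sum_{l\in Z\setminus\{i\}}\nm{E_\omega\bx_l}_2 .
\]
Indices with $w_l=0$ have $\bx_l=\mathbf{0}$, and we omit them from now on. The Cauchy--Schwarz inequality with the weights $w_l$ gives
\begin{align}
\nm{E_\omega\bx_i}_2^2\leq2\nm{\mathbf{b}_{\omega,Z}}_2^2+\frac{\rho^2}{2K}\sum_{l\in Z}\frac{\nm{E_\omega\bx_l}_2^2}{w_l}. \label{cell}
\end{align}

\emph{Step 4}: Summation. Every index in $S$ has weight at least $1/(2K)$. Hence, if $\omega$ is good for $i\in S$, the cell of $i$ contains no other index of $S$. When we sum (\ref{cell}) over $i\in S\setminus X$ and over the seeds good for $i$, each pair $(\omega,Z)$ therefore occurs at most once. Moreover,
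\[
\sum_l\sum_\omega\frac{\nm{E_\omega\bx_l}_2^2}{w_l}\leq4\sum_l\frac{\nm{\bx_l}_2^2}{w_l}\leq8\nm{\bx}_{2,1}^2 .
\]
Together with (\ref{good}), this shows that
\[
\sum_{i\in S\setminus X}\nm{\bx_i}_2^2\leq32\nm{B\bx}_2^2+\frac{64\rho^2}K\nm{\bx}_{2,1}^2 .
\]
Since $|X|\leq K/\Lambda$, the left side is at least $\sum_{K/\Lambda<i\leq K}(x_i^*)^2$, and (\ref{layerineq}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $A$ be the output of the Algorithm, and note that $s\leq K\leq Cs$. All values of $\rho$ in the Algorithm are at most 1. For $q>2$, the value used in $B_0$ is at most $K^{-\gamma}\leq p^{-\gamma/a}$, so Lemma \ref{rs} applies with $\ell=\lceil a/\gamma\rceil$. By Proposition \ref{layer}, $A$ has unit norm columns and $\nm{A_i}\leq2$. Since $\sum_{j\geq0}(j+1)^{-2}<4$, every layer satisfies
\begin{align}
\nm{B_j\bx}_2\leq2(j+1)\nm{A\bx}_2. \label{weights}
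\end{align}

\emph{Step 1}: The number of rows and the running time. We have $2^J\leq(\log p)^C$. By (\ref{seeds}), every layer has $L^3\leq n_0(p,s)$ if the constant in (\ref{n0}) is large enough. Let $K_*=K$ if $q<2$, and $K_*=K^{1+2\gamma}=K^{2-2/q}$ if $q>2$. For each layer, consider the product of its first parameter and the dimension $r$. For $B_0$ this product is at most $CK_*$. For $j\neq0$, Lemma \ref{rs} bounds it in both cases by
\[
4\lceil\log p\rceil^2\,2^{-j\gamma}K_*\leq4\cdot2^{-(j-J)\gamma}K_* .
\]
Summing over $j\geq J$ gives $m\leq CK_*(n+n_0)$, as required.

All the parameters are polynomial in $N$. Since $\log L\leq C(\log\log p)^2$, the dimension $d$ in Proposition \ref{frame} satisfies $\log d\leq C(1+\log\log\log p)^2$. Thus $d^2=O(\log p)$, and the exhaustive search of Lemma \ref{inner} also takes polynomial time.\medskip

\emph{Step 2}: The contribution of one layer. Let $\tau=K^\gamma$ if $q<2$, and $\tau=1$ if $q>2$. We partition $[K]$ into sets $R_j$, one for each layer, such that the $\ell_q$ norm $N_j$ of $(x_i^*)_{i\in R_j}$ obeys
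\begin{align}
N_j\leq16\cdot2^{-j\gamma/2}\big(\tau\nm{B_j\bx}_2+K^{1/q-1}\nm{\bx}_{2,1}\big). \label{range}
\end{align}

(i) For $q<2$, let $R_0=\{i:2^{-J}K<i\leq K\}$, and let $R_j=\{i:2^{-j-1}K<i\leq2^{-j}K\}$ for $J\leq j\leq\log K$. In every case $|R_j|\leq2^{-j}K$. H\"older's inequality and (\ref{layerineq}) give
\begin{align*}
N_j&\leq8(2^{-j}K)^\gamma\Big(\nm{B_j\bx}_2+2^{-j(1-\gamma)/2}(2^{-j}K)^{-1/2}\nm{\bx}_{2,1}\Big)\\
&=8\cdot2^{-j\gamma}K^\gamma\nm{B_j\bx}_2+8\cdot2^{-j\gamma/2}K^{\gamma-1/2}\nm{\bx}_{2,1}.
\end{align*}
This implies (\ref{range}), because $\gamma-1/2=1/q-1$.

(ii) For $q>2$, we have $-1/2-\gamma=1/q-1$. Let $R_0=[K_0]$, and let $R_j=\{i:2^{j-1}<i\leq2^j\}$ for $J<j\leq\log K$. For $j=0$, (\ref{range}) follows directly from (\ref{layerineq}), since $K_0/2^{J+1}<1$ and the $\ell_q$ norm is at most the $\ell_2$ norm. For $j>J$, each $x_i^*$ with $i\in R_j$ is at most each of the $2^{j-2}$ values $x_l^*$ with $2^{j-2}<l\leq2^{j-1}$. Hence
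\begin{align*}
N_j\leq2^{j/q}\,2^{-(j-2)/2}\Big(\sum_{2^{j-2}<l\leq2^j}(x_l^*)^2\Big)^{1/2}
\leq16\cdot2^{-j\gamma}\Big(\nm{B_j\bx}_2+2^{j\gamma/2}K^{-1/2-\gamma}\nm{\bx}_{2,1}\Big),
\end{align*}
which again implies (\ref{range}).\medskip

\emph{Step 3}: The BCMSV. For $i>K$ we have $x_i^*\leq\nm{\bx}_{2,1}/K$, so the $\ell_q$ norm of $(x_i^*)_{i>K}$ is at most $K^{1/q-1}\nm{\bx}_{2,1}$. Adding (\ref{range}) over all layers and using (\ref{weights}), we obtain
\[
\nm{\bx}_{2,q}\leq C_q\big(\tau\nm{A\bx}_2+K^{1/q-1}\nm{\bx}_{2,1}\big)\qquad\text{for all }\bx\in\R^N.
\]
If $k_q(\bx)\leq s$, then $\nm{\bx}_{2,1}\leq s^{1-1/q}\nm{\bx}_{2,q}$. By the choice of $K$, the term $C_qK^{1/q-1}\nm{\bx}_{2,1}$ is then at most $\nm{\bx}_{2,q}/2$. Therefore $\beta_{q,s}(A)\geq1/(2C_q\tau)$, which proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{recovery}]
Take $A$ from Theorem \ref{main} with $s=\min\{p,\lceil8^{q/(q-1)}k\rceil\}$. It has the stated number of rows, and $\beta:=\beta_{q,8^{q/(q-1)}k}(A)\geq ck^{1/2-1/q}$. We apply \cite[Theorem 2]{WZY} with $\kappa=1/2$, and use that $\beta_{q,s}$ is non-increasing in $s$. For the BBP that theorem gives
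\[
\nm{\hat\bx-\bx}_{2,q}\leq\frac{2\zeta}\beta+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hat\bx-\bx}_{2,1}\leq\frac{4k^{1-1/q}\zeta}\beta+4\phi_k(\bx).
\]
For both the BDS and the group lasso it gives
\[
\nm{\hat\bx-\bx}_{2,q}\leq\frac{12k^{1-1/q}\mu}{\beta^2}+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hat\bx-\bx}_{2,1}\leq\frac{48k^{2-2/q}\mu}{\beta^2}+8\phi_k(\bx).
\]
Inserting the lower bound for $\beta$ completes the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AEL} N. Alon, J. Edmonds and M. Luby. Linear time erasure codes with nearly optimal recovery. In \emph{Proc. FOCS}, 1995.

\bibitem{ADR} U. Ayaz, S. Dirksen and H. Rauhut. Uniform recovery of fusion frame structured sparse signals. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.

\bibitem{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In \emph{Proc. Allerton Conference}, 2008.

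\bibitem{Bh} V. Bhattiprolu. Inapproximability of $\ell_1\to\ell_2$ subspace distortion. arXiv:2611.22531, 2026.

\bibitem{BDFKK} J. Bourgain, S. Dilworth, K. Ford, S. Konyagin and D. Kutzarova. Explicit constructions of RIP matrices and related problems. \emph{Duke Math. J.}, 159, 2011.

\bibitem{CTX} R. Calderbank, A. Thompson and Y. Xie. On block coherence of frames. \emph{Appl. Comput. Harmon. Anal.}, 38, 2015.

\bibitem{CM} G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. \emph{J. Algorithms}, 55, 2005.

\bibitem{DV} R. DeVore. Deterministic constructions of compressed sensing matrices. \emph{J. Complexity}, 23, 2007.

\bibitem{DU} S. Dirksen and T. Ullrich. Gelfand numbers related to structured sparsity and Besov space embeddings with small mixed smoothness. \emph{J. Complexity}, 48, 2018.

\bibitem{EKB} Y. Eldar, P. Kuppinger and H. B\"olcskei. Block-sparse signals: uncertainty relations and efficient recovery. \emph{IEEE Trans. Signal Process.}, 58, 2010.

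\bibitem{EM} Y. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem{FHS} O. Fawzi, P. Hayden and P. Sen. From low-distortion norm embeddings to explicit uncertainty relations and efficient information locking. \emph{J. ACM}, 60, 2013.

\bibitem{GLR} V. Guruswami, J. Lee and A. Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. \emph{Combinatorica}, 30, 2010.

\bibitem{GLW} V. Guruswami, J. Lee and A. Wigderson. Euclidean sections of $\ell_1^N$ with sublinear randomness and error-correction over the reals. In \emph{Proc. RANDOM}, 2008.

\bibitem{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56, 2009.

\bibitem{I07} P. Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In \emph{Proc. STOC}, 2007.

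\bibitem{I08} P. Indyk. Explicit constructions for compressed sensing of sparse signals. In \emph{Proc. SODA}, 2008.

\bibitem{JKNP} A. Juditsky, F. K{\i}l{\i}n\c{c} Karzan, A. Nemirovski and B. Polyak. Accuracy guaranties for $\ell_1$ recovery of block-sparse signals. \emph{Ann. Statist.}, 40, 2012.

\bibitem{KS} W. Kautz and R. Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory}, 10, 1964.

\bibitem{KM} C. K\"ummerle and D. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.

\bibitem{NNW} J. Nelson, H. Nguyen and D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. arXiv:1206.5725, 2012.

\bibitem{SPH} M. Stojnic, F. Parvaresh and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. \emph{IEEE Trans. Signal Process.}, 57, 2009.

\bibitem{TN} G. Tang and A. Nehorai. Semidefinite programming for computable performance bounds on block-sparsity recovery. \emph{IEEE Trans. Signal Process.}, 64, 2016.

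\bibitem{V} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012.

\bibitem{WZY} J. Wang, Z. Zhou and J. Yu. Enhanced block sparse signal recovery based on $q$-ratio block constrained minimal singular values. arXiv:1908.11082, 2019.

\bibitem{ZY} Z. Zhou and J. Yu. Sparse recovery based on $q$-ratio constrained minimal singular values. \emph{Signal Process.}, 155, 2019.

\end{thebibliography}

\end{document}
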